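\documentclass[conference,letterpaper]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\RM}{\mathrm{RM}}
\newcommand{\wt}{\operatorname{wt}}
\newcommand{\Tmix}{T_{\operatorname{mix}}}
\allowdisplaybreaks

\begin{document}
\title{On the Mixing Complexity of Reversible MCMC Decoders for Reed--Muller and Other Linear Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Posterior sampling decodes Reed--Muller (RM) codes up to the capacity of the binary symmetric channel, which suggests decoding by Markov chain Monte Carlo (MCMC). Xia, Kwan, and Wang showed that one chain, the standard Gibbs decoder, needs $\exp(n^{1/2-o(1)})$ steps to mix on a specially constructed received sequence. They left open the cases of typical sequences and of other chains. We prove that for RM codes of length $n$ and constant rate, on \emph{every} received sequence, \emph{every} reversible chain for the posterior satisfies $L\cdot\Tmix\ge\exp(n/2^{O(\sqrt{\log n})})$. Here $L$ measures the number of candidate moves examined per step. It is at most $1$ for Gibbs decoding with any generator matrix and for Metropolis decoding with any state-independent distribution of moves, and at most $2^\ell$ for $\ell$-bit block updates. Similar bounds hold for simulated and parallel tempering. The form of the exponent is optimal for crossover probabilities near $1/2$. For typical noise and moves chosen independently of the received sequence, we prove the same bound for polar codes, and the bound $\exp(\Omega(d))$ for every linear code of constant rate and minimum distance $d$. Our results concern mixing times and specified initializations; decoding from a uniformly random start remains open.
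\end{abstract}

\section{Introduction}

Reed--Muller (RM) codes date from 1954, but their performance under optimal decoding was settled only recently. Kudekar et al.\ proved that they achieve capacity on the erasure channel \cite{KKMPSU}. For binary memoryless symmetric channels, Reeves and Pfister proved that the bit-error probability vanishes below capacity \cite{RP}, and Abbe and Sandon proved the same for the block-error probability \cite{AS}. These theorems use the maximum a posteriori (MAP) decoder. No polynomial-time decoder is known for constant-rate RM codes on the binary symmetric channel (BSC); see \cite{ASS}.

\subsection{Decoding by Markov Chain Monte Carlo}

A sample from the posterior has at most twice the error probability of the MAP estimate \cite{LCV}. A rapidly mixing Markov chain for the posterior would therefore be an efficient capacity-achieving decoder. Markov chain Monte Carlo (MCMC) decoding was proposed by Neal \cite{Neal}. Huang and Kim developed Gibbs decoders with block updates and annealing \cite{Huang,HK}. Jain, Rameshwar, and Kashyap used a Metropolis chain whose moves are the minimum-weight RM codewords \cite{JRK}.

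The work closest to ours is that of Xia, Kwan, and Wang \cite{XKW}. For the single-bit Gibbs decoder with the monomial generator matrix, they constructed a received sequence on which mixing takes $\exp(n^{1/2-o(1)})$ steps. They left two questions open. Is mixing also slow on a typical received sequence? Can a different MCMC decoder mix in polynomial time?

Slow dynamics is better understood for random sparse ensembles. Franz et al.\ used methods of statistical physics to study metastable states in the decoding of LDPC codes \cite{FLMR}. Zhou et al.\ proved that the Gibbs measure of random sparse XORSAT splits into isolated clusters in a range of temperatures, which makes Glauber dynamics exponentially slow \cite{ZSSJ}. The idea of surrounding a typical sample by a shell of unlikely states, which we also use, comes from this literature on shattering; see \cite{AC}. Here the code is fixed, and the chain may make moves of any weight.

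\subsection{Main Contribution}

We answer both questions of \cite{XKW} for reversible chains of moderate \emph{breadth} $L$, a measure of the number of candidate moves per step (Section~\ref{sec:dec}). The codes have constant rate throughout.
\begin{itemize}
\item For RM codes, $L\cdot\Tmix\ge\exp(n/2^{O(\sqrt{\log n})})$ on every received sequence. This holds even if the moves are designed for that sequence with unlimited computation.
\item The obstruction persists under any monotone reweighting of the likelihood and under parallel tempering. An annealing run that is in equilibrium at a sufficiently high constant temperature is frozen from then on, for a time of the same form.
\item For typical noise and moves chosen independently of the received sequence, the same bound holds for polar codes, and $L\cdot\Tmix\ge\exp(\Omega(d))$ holds for every linear code of minimum distance $d$. In this class, polynomial mixing rules out error probabilities smaller than every inverse polynomial.
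\item For crossover probabilities near $1/2$, a suitable Gibbs decoder for RM codes mixes in time $\exp(n/2^{\Omega(\sqrt{\log n})})$.
\end{itemize}

\section{Preliminaries}

\subsection{Reed--Muller Codes}

Let $\C\subseteq\F_2^n$ be a linear code of dimension $k$ and minimum distance $d$. We identify a vector with its support. We write $N(w)$ for the number of codewords of weight at most $w$, including zero.

The code $\RM(r,m)$ consists of the evaluation vectors of polynomials of degree at most $r$ on $\F_2^m$. It has $n=2^m$ and $d=2^{m-r}$, and its dual is $\RM(m-r-1,m)$. Its minimum-weight words are the indicators of the $(m-r)$-dimensional affine subspaces, and they span the code \cite[Ch.~13]{MS}.

An \emph{RM sequence of rate $R$} is a sequence of RM codes with $m\to\infty$ and rates tending to $R\in(0,1)$. By the central limit theorem, this means that $(2r-m)/\sqrt m\to\Psi^{-1}(R)$, where $\Psi$ is the standard normal distribution function. Hence, if $j=c\sqrt m+O(1)$, the codes $\RM(r-j,m-j)$ form an RM sequence of rate
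\begin{equation}\label{eq:rate}
\Psi\big(\Psi^{-1}(R)-c\big).
\end{equation}

\begin{theorem}[{\cite[Proposition~1.3]{SS}}]\label{thm:ss}
Consider an RM sequence of rate $R$ and let $M>(1-R)^{-2\ln2}$. The number of codewords of weight $i$ is $O(M^i)$, uniformly in $i$.
\end{theorem}

Given a received sequence $y\in\F_2^n$ and $x,v\in\C$, put $\sigma_i(x)=(-1)^{x_i+y_i}$ and
\begin{align*}
h(x)&=\sum_{i=1}^n\sigma_i(x)=n-2d_H(x,y),\\
\Delta_v(x)&=\sum_{i\in v}\sigma_i(x).
\end{align*}
Then $h(x+v)=h(x)-2\Delta_v(x)$. For $\beta\ge0$, let $\mu_\beta$ be the distribution on $\C$ with $\mu_\beta(x)\propto e^{\beta h(x)}$. The posterior on $\mathrm{BSC}(p)$, $0<p<\frac12$, is $\mu_{\beta_p}$, where $\tanh\beta_p=1-2p$.

\subsection{Markov Chains and Mixing Time}

Let $P$ be a Markov chain on a finite set $\Omega$ with stationary distribution $\Pi$. Its mixing time $\Tmix$ is the least number of steps after which, from every start, its law is within total variation distance $\frac14$ of $\Pi$. The \emph{bottleneck ratio} $\Phi(\mathcal S)$ of $\mathcal S\subseteq\Omega$ is the probability that one step from $\Pi(\cdot\mid\mathcal S)$ leaves $\mathcal S$.

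\begin{theorem}[{see \cite[Section~7.2]{LP}}]\label{thm:bottle}
Started from $\Pi(\cdot\mid\mathcal S)$, the chain leaves $\mathcal S$ within $t$ steps with probability at most $t\Phi(\mathcal S)$. If $\Pi(\mathcal S)\le\frac12$, then $\Tmix\ge1/(4\Phi(\mathcal S))$.
\end{theorem}

The first statement is a union bound over the steps of the stationary chain.

\subsection{MCMC Decoding}\label{sec:dec}

A \emph{decoder} for $y$ is a Markov chain on a finite set $\Omega$, reversible for a positive distribution $\Pi$, in which each state carries a codeword. We write $X_t$ for the codeword at time $t$. The \emph{target} $\pi$ is the law of the codeword under $\Pi$. Usually $\Omega=\C$, but a larger $\Omega$ allows auxiliary variables. We identify a set of codewords with the set of states that carry them.

A function $\nu:\C\setminus\{0\}\to[0,\infty)$ \emph{dominates} the decoder if, from every state and for every $w\ne0$, the next step adds $w$ to the codeword with probability at most $\nu(w)$. The \emph{breadth} $L$ is the least value of $\sum_w\nu(w)$ over such $\nu$. For $\Omega=\C$,
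$$
L=\sum_{w\ne0}\max_{x}P(x\to x+w).
$$
The following bounds are immediate.
\begin{itemize}
\item The Gibbs decoder for any generator matrix has $L\le1$.
\item A Metropolis decoder that proposes $x+w$, with $w$ drawn from any distribution not depending on $x$, has $L\le1$. The moves of \cite{JRK} are an example.
\item Resampling a block of $\ell$ message bits, chosen independently of the state, has $L\le2^\ell$.
\item A chain whose increments lie in a set $D$ has $L\le|D|$, however it chooses among them.
\item Simulated tempering keeps the temperature as an auxiliary variable. Its target is a mixture of the $\mu_\beta$, and its breadth is at most the sum of the breadths at the individual temperatures.
\end{itemize}

\emph{Parallel tempering} keeps $J$ codewords, called replicas, with stationary law $\mu_{\beta_1}\times\dots\times\mu_{\beta_J}$. A step either updates one replica $i$ by a chain on $\C$ reversible for $\mu_{\beta_i}$, or permutes the replicas by a rule that preserves the stationary law. The type of step is drawn independently of the state.

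\section{Main Results}

For $n=2^m$ and $K>0$, write
$$
\Lambda_K=\exp\big(n\,2^{-K\sqrt m}\big)=\exp\big(n^{1-o(1)}\big).
$$
Statements about RM sequences hold for all sufficiently large $m$. The threshold on $m$ and the constants do not depend on $y$ or on the decoder.

\begin{theorem}\label{thm:main}
Fix an RM sequence of rate $R$ and $\delta>0$. There is $K$ such that the following holds for every $y\in\F_2^n$. Consider any decoder of breadth $L$ with target $\pi(x)\propto F(h(x))$, where $F:\mathbb R\to(0,\infty)$ is nondecreasing. There is an initial distribution from which, for all $t$,
$$
\Pr[h(X_s)\ge\delta n\text{ for some }s\le t]\le tL/\Lambda_K.
$$
Moreover, for each $p\in(0,\frac12)$ there is $K$ such that, for every $y$, every decoder whose target is the posterior satisfies
$$
L\cdot\Tmix\ge\Lambda_K .
$$
\end{theorem}

\begin{remark}
The transmitted codeword has $h\approx(1-2p)n$, so for small $\delta$ the chain never comes near it. A chain that changes at most $w=n2^{-(K+1)\sqrt m}$ coordinates per step has $L\le(n+1)^w\le\Lambda_K^{1/2}$. Thus every reversible chain with such steps mixes slowly. Some dependence on $L$ is necessary, since drawing a fresh posterior sample is a reversible chain that mixes in one step.
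\end{remark}

\begin{theorem}\label{thm:temp}
Fix an RM sequence of rate $R$.
\begin{enumerate}
\item There is $\beta_0>0$ such that for each $\beta\in(0,\beta_0]$ there is $K$ with the following property for every $y$. Let $X_0\sim\mu_\beta$. Let step $s$ use a prescribed chain on $\C$ of breadth at most $L$ that is reversible for $\mu_{\beta_s}$, where $\beta\le\beta_1\le\beta_2\le\cdots$. Then the probability that $d_H(X_s,X_0)>n2^{-\sqrt m}$ for some $s\le t$ is at most $tL/\Lambda_K$.
\item For each $\delta>0$ there is $K$ with the following property for every $y$. Consider parallel tempering with any $J$ inverse temperatures $\beta_i\ge0$ and replica updates of breadth at most $L$. There is an initial distribution from which some replica reaches $h\ge\delta n$ within $t$ steps with probability at most $tJ^2(L+1)/\Lambda_K$.
\end{enumerate}
\end{theorem}

\begin{remark}
Annealing is meant to follow $\mu_\beta$ as $\beta$ increases. Statement 1) shows that if it succeeds in doing so at one small constant $\beta<\beta_p$, then it stops moving and fails to decode. The statement also covers systematic scans and changes of generator matrix during the run.
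\end{remark}

We next turn to arbitrary linear codes. Let $(P_y)$ be a family of chains on $\C$, with $P_y$ reversible for the posterior given $y$. Its \emph{uniform breadth} is
$$
\bar L=\sum_{w\ne0}\max_{x,y}P_y(x\to x+w).
$$
The first four bounds of Section~\ref{sec:dec} hold for $\bar L$ whenever the candidate moves are chosen independently of $y$.

\begin{theorem}\label{thm:all}
For each $R\in(0,1)$ and $p\in(0,\frac12)$ there is $\kappa>0$ with the following property. Let $\C$ be any binary linear code of rate at least $R$, and let $0\le W\le n$ satisfy $N(W)\le e^{\kappa W}$. Let $(P_y)$ be any family as above, for $\mathrm{BSC}(p)$.
\begin{enumerate}
\item Whichever codeword is sent, with probability at least $1-3e^{-\kappa W}$ over the noise, $\bar L\cdot\Tmix\ge e^{\kappa W}/4$.
\item For every fixed starting codeword there is a codeword $x^*$ such that, when $x^*$ is sent, the chain visits $x^*$ within $t$ steps with probability at most $(1+t\bar L)e^{-\kappa W}$.
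\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor}
Theorem~\ref{thm:all} applies in the following cases.
\begin{enumerate}
\item For every code of rate at least $R$, with $W=d-1$. Here $d\ge\ln(1/P_e)/\ln(1/p)$, where $P_e$ is the MAP block-error probability.
\item For polar codes designed for $\mathrm{BSC}(p)$ at a fixed positive rate below capacity, with $W=n2^{-O(\sqrt m)}$.
\end{enumerate}
\end{corollary}

\begin{remark}
If $P_e=n^{-\omega(1)}$, then $\bar L\cdot\Tmix$ is therefore superpolynomial with probability tending to one. This boundary is exact. At any rate below capacity and for any constant $a$, a direct sum of good linear codes of length $O(\log n)$ has $P_e\le n^{-a}$. Its Gibbs decoder mixes in polynomial time, because each summand has polynomially many codewords with polynomially bounded likelihood ratios.
\end{remark}

\begin{theorem}\label{thm:upper}
Fix an RM sequence of rate $R$. There are $p_0<\frac12$ and generator matrices such that, for all $p\in[p_0,\frac12)$ and all $y$, the Gibbs decoder has
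$$
\Tmix\le\exp\big(O(n2^{-\sqrt m})\big).
$$
The same holds for the lazy Metropolis chain that proposes to add a uniformly random minimum-weight codeword.
\end{theorem}

\begin{remark}
For fixed $p\in[p_0,\frac12)$, the best possible value of $L\cdot\Tmix$ is thus $\exp(n/2^{\Theta(\sqrt{\log n})})$. We do not claim this upper bound below capacity. For every $p$, the Metropolis chain with uniform proposals satisfies $P(x\to x')\ge2^{-k}\pi(x')$ and so mixes in $O(2^k)$ steps. The optimum is therefore always $\exp(n^{1-o(1)})$.
\end{remark}

\section{Proof of Theorem~\ref{thm:main}}

The proof has three steps. Lemma~\ref{lem:escape} bounds the rate of escape from a Hamming ball, for all decoders at once, by the likelihoods of codewords outside the ball relative to its center. The bound loses a factor equal to the number of codewords in the ball. Lemma~\ref{lem:count} shows that this factor is harmless up to radius $n2^{-O(\sqrt m)}$. Lemma~\ref{lem:moment} then supplies the center: at a sample from $\mu_\beta$, any given heavy move is overwhelmingly likely to lower $h$. This traps the chain unless $F$ is nearly flat, and Lemma~\ref{lem:flat} handles that case.

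For a radius $W$ and $x_0\in\C$, let $B=\{x\in\C:d_H(x,x_0)\le W\}$, so that $|B|=N(W)$. For $\varphi:\C\to(0,\infty)$, define
$$
\Gamma(x_0;\varphi,\nu)=\sum_{u,w}\nu(w)\min\Big\{1,\frac{\varphi(x_0+u+w)}{\varphi(x_0)}\Big\},
$$
where the sum is over $u,w\in\C$ with $\wt(u)\le W<\wt(u+w)$.

\begin{lemma}\label{lem:escape}
Let $\C$ be any linear code.
\begin{enumerate}
\item A decoder with target $\pi$ that is dominated by $\nu$ has $\Phi(B)\le\Gamma(x_0;\pi,\nu)$.
\item Let $1\le\alpha_1\le\alpha_2\le\cdots$. Let $P_s$ be a chain on $\C$ that is reversible for the weights $\varphi^{\alpha_s}$ and dominated by $\nu_s$. The process that starts at $x_0$ and uses $P_s$ at step $s$ leaves $B$ within $t$ steps with probability at most $N(W)\sum_{s\le t}\Gamma(x_0;\varphi,\nu_s)$.
\end{enumerate}
\end{lemma}

We bound $\Gamma$ by averaging over a random center $X$. Suppose that an event $\mathcal E$ satisfies $\E[1_{\mathcal E}\min\{1,\varphi(X+v)/\varphi(X)\}]\le\zeta$ for each codeword $v$ of weight greater than $W$. Then
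\begin{equation}\label{eq:avg}
\E[1_{\mathcal E}\,\Gamma(X;\varphi,\nu)]\le\zeta N(W)\sum_w\nu(w).
\end{equation}

\begin{lemma}\label{lem:count}
For each RM sequence of rate $R$ and each $\varepsilon>0$, there is $c\ge1$ such that $W=n\,4^{-\lceil c\sqrt m\rceil}$ satisfies $N(W)\le e^{\varepsilon W}$.
\end{lemma}

\begin{lemma}\label{lem:moment}
For each RM sequence of rate $R$ there is $\beta_0\in(0,\frac14]$ such that the following hold for every $y$.
\begin{enumerate}
\item If $|\lambda_i|\le2\beta_0$ for all $i$, then
$$
\frac12\le\frac{2^{-k}\sum_{x\in\C}\exp(\sum_i\lambda_i\sigma_i(x))}{\prod_i\cosh\lambda_i}\le\frac32 .
$$
\item For $\beta,\theta\in[0,\beta_0]$,
$$
\mu_\beta\big(|h-n\tanh\beta|\ge\theta n\big)\le6e^{-\theta^2n/2}.
$$
\item For $\beta\in(0,\beta_0]$, $X\sim\mu_\beta$, and $v\in\C$ of weight $w$,
\begin{gather*}
\E\,e^{-\beta\Delta_v(X)}\le3e^{-\beta^2w/3},\\
\Pr[h(X+v)\ge h(X)-\beta w/3]\le3e^{-\beta^2w/6}.
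\end{gather*}
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:flat}
Fix $b\in(0,\tanh\beta_0]$. For a decoder as in Theorem~\ref{thm:main} with $F(bn)\le e^{b^2n/4}F(bn/10)$,
$$
\Phi(\{h<bn\})\le24Le^{-b^2n/7}.
$$
\end{lemma}

\begin{IEEEproof}[{\bf Proof of Lemma~\ref{lem:escape}}]
For statement 1), let $Q(x,x')$ be the probability that $X_0=x$ and $X_1=x'$ in the stationary chain. Domination gives $Q(x,x+w)\le\nu(w)\pi(x)$, and reversibility makes $Q$ symmetric. For $x\in B$, both $\pi(x)$ and $\pi(x_0)$ are at most $\pi(B)$, so
\begin{align*}
Q(x,x+w)&\le\nu(w)\min\{\pi(x),\pi(x+w)\}\\
&\le\pi(B)\,\nu(w)\min\{1,\pi(x+w)/\pi(x_0)\}.
\end{align*}
Summing over $x\in B$ and $x+w\notin B$ proves the statement.

For statement 2), we track a norm whose exponent changes with the temperature, in the spirit of \cite{HS}. Scale $\varphi$ so that $\varphi(x_0)=1$. Let $p_s(x)$ be the probability that $X_s=x$ and $X_0,\dots,X_s\in B$. Define $q_s\in(1,\infty]$ by $1/q_s=1-1/\alpha_s$, and put $q_0=\infty$.

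Write $\|\cdot\|_q$ for the unweighted $\ell^q$ norm. For any function $f$ on $\C$,
$$
\|f/\varphi\|_{q_s}=\|f/\varphi^{\alpha_s}\|_{L^{q_s}(\varphi^{\alpha_s})}.
$$
For $\alpha_s>1$ this follows from $(\alpha_s-1)q_s=\alpha_s$, and for $\alpha_s=1$ both sides are the same maximum. Reversibility gives $(fP_s)/\varphi^{\alpha_s}=P_s(f/\varphi^{\alpha_s})$. By Jensen's inequality, $P_s$ is a contraction on $L^{q_s}(\varphi^{\alpha_s})$. Since $p_s\le p_{s-1}P_s$, we obtain
\begin{align*}
\|p_s/\varphi\|_{q_s}&\le\|p_{s-1}/\varphi\|_{q_s}\\
&\le|B|^{1/q_s-1/q_{s-1}}\|p_{s-1}/\varphi\|_{q_{s-1}}.
\end{align*}
The last step is H\"older's inequality on $B$, using $q_s\le q_{s-1}$. The exponents telescope to less than $1$, and $\|p_0/\varphi\|_\infty=1$. Hence $p_s(x)\le|B|\varphi(x)$ for all $s$ and $x$.

Reversibility and $\alpha_s\ge1$ also give
$$
P_s(x\to x+w)\le\nu_s(w)\min\{1,\varphi(x+w)/\varphi(x)\}.
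$$
Together with $p_{s-1}(x)\le\min\{1,|B|\varphi(x)\}$, this yields
$$
p_{s-1}(x)P_s(x\to x+w)\le|B|\,\nu_s(w)\min\{1,\varphi(x+w)\}.
$$
Now sum over $x\in B$, $x+w\notin B$, and $s\le t$.
\end{IEEEproof}

The next proof approximates a light polynomial by a majority of its derivatives, following Kaufman, Lovett, and Porat \cite{KLP}, and uses the recursion of Abbe, Shpilka, and Wigderson \cite{ASW}. We stop differentiating while the derivatives are still sparse. Five of them then suffice, and Theorem~\ref{thm:ss} counts them.

\begin{IEEEproof}[{\bf Proof of Lemma~\ref{lem:count}}]
Let $j=\lceil c\sqrt m\rceil$. By \eqref{eq:rate}, we may choose $c$ so large that the limiting rate $R'$ of $\RM(r-j,m-j)$ satisfies $(1-R')^{-2\ln2}<e^{\varepsilon/20}$. By Theorem~\ref{thm:ss}, that code has $O(ne^{\varepsilon w/20})$ words of weight at most $w$.

Let $w\le W=n4^{-j}$, and let $f\in\RM(r,m)$ have weight at most $w$. For a $j$-dimensional subspace $V\subseteq\F_2^m$, put
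$$
D_Vf(z)=\sum_{a\in V}f(z+a).
$$
In coordinates where $V$ is spanned by the first $j$ unit vectors, $D_Vf$ is the coefficient of $z_1\cdots z_j$ in $f$. As a function on $\F_2^m/V$, it is therefore a word of $\RM(r-j,m-j)$, and its weight is at most $w$.

Fix $z$ and choose $V$ uniformly. We have $D_Vf(z)=f(z)$ unless $z+V$ contains a point of the support of $f$ other than $z$. This has probability at most $2^jw/n$. Take five independent subspaces, and let $g$ be the pointwise majority of the five derivatives on $\F_2^m$. Then
$$
\E\,d_H(f,g)\le n\binom53\Big(\frac{2^jw}{n}\Big)^3\le10\cdot2^{-j}w\le\frac w4 .
$$
So each such $f$ is within distance $w/4$ of a function $g$ specified by five subspaces and five words of $\RM(r-j,m-j)$ of weight at most $w$. There are at most $2^{m^2}$ subspaces. Two codewords assigned the same $g$ differ by a codeword of weight at most $w/2$. Hence
$$
\ln N(w)\le\varepsilon w/4+O(m^2)+\ln N(w/2).
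$$
Iterating at most $m+1$ times gives $\ln N(W)\le\varepsilon W/2+O(m^3)\le\varepsilon W$.
\end{IEEEproof}

\begin{IEEEproof}[{\bf Proof of Lemma~\ref{lem:moment}}]
The dual codes form an RM sequence of rate $1-R$ with minimum distance tending to infinity. Let $M>1$ be a constant from Theorem~\ref{thm:ss} for that sequence, and set $\beta_0=1/(4M)$. Then
$$
\sum_{u\in\C^\perp\setminus\{0\}}(2\beta_0)^{\wt(u)}=o(1).
$$
Write $e^{\lambda_i\sigma_i}=(1+\sigma_i\tanh\lambda_i)\cosh\lambda_i$ and expand the product over $i$. The average of $\prod_{i\in u}\sigma_i(x)$ over $x\in\C$ is $\pm1$ if $u\in\C^\perp$ and $0$ otherwise. The ratio in statement 1) is thus $1+o(1)$, uniformly in $y$.

Let $X\sim\mu_\beta$. Statement 1) and $(\ln\cosh)''\le1$ give
$$
\E\,e^{\pm\theta h(X)}\le3\Big(\frac{\cosh(\beta\pm\theta)}{\cosh\beta}\Big)^n\le3e^{\pm\theta n\tanh\beta+\theta^2n/2}.
$$
Markov's inequality proves statement 2).

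Finally, apply statement 1) with $\lambda_i=0$ on $v$ and $\lambda_i=\beta$ elsewhere. This gives $\E\,e^{-\beta\Delta_v(X)}\le3(\cosh\beta)^{-w}$, and $\ln\cosh\beta\ge\beta^2/3$ for $\beta\le1$. The event in statement 3) is $\{\Delta_v(X)\le\beta w/6\}$, so Markov's inequality completes the proof.
\end{IEEEproof}

\begin{IEEEproof}[{\bf Proof of Lemma~\ref{lem:flat}}]
Scale $F$ so that $\pi(x)=F(h(x))$, and put $a=b/10$. By Lemma~\ref{lem:moment} with $\beta=0$, at most $6\cdot2^ke^{-b^2n/2}$ codewords have $h\ge bn$. For each $w$, this bounds the number of $x$ with $h(x+w)\ge bn$. The stationary probability of a step out of $\{h<bn\}$ is therefore at most
$$
6L\,2^ke^{-b^2n/2}F(bn).
$$
Let $\tanh\gamma=2a$, so that $\gamma\le\min\{3a,\beta_0\}$. By Lemma~\ref{lem:moment}, the set $\{an\le h\le3an\}$ has $\mu_\gamma$-probability at least $\frac12$, and each of its elements has probability at most $2^{1-k}e^{9a^2n}$. It thus has at least $2^{k-2}e^{-9a^2n}$ elements, and
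$$
\pi(h<bn)\ge2^{k-2}e^{-9a^2n}F(an).
$$
The quotient of the two bounds is at most $24Le^{-0.16b^2n}$.
\end{IEEEproof}

\begin{IEEEproof}[{\bf Proof of Theorem~\ref{thm:main}}]
Let $b=\frac12\min\{\delta,\tanh\beta_0\}$ and $a=b/10$. Take $W$ from Lemma~\ref{lem:count} with $\varepsilon=a^2/12$. By Theorem~\ref{thm:bottle}, the first claim follows if some subset of $\{h<\delta n\}$ has bottleneck ratio at most $L/\Lambda_K$.

Case 1: $F(bn)\le e^{b^2n/4}F(an)$. Lemma~\ref{lem:flat} provides the subset.

Case 2: $F(bn)>e^{b^2n/4}F(an)$. Put $g=aW/6$. At most $bn/g$ consecutive intervals of length $g$ cover $[an,bn]$. Hence some $\xi\in[an,bn]$ satisfies
$$
F(\xi)/F(\xi+g)\le e^{-bg/4}\le e^{-a^2W/6}.
$$
Choose $\beta$ with $n\tanh\beta=\xi+3g/2$, so that $a\le\beta\le\beta_0$, and let $X\sim\mu_\beta$. Since $g^2/n\to\infty$, Lemma~\ref{lem:moment} shows that
$$
\mathcal E=\{\xi+g\le h(X)\le\xi+2g\}
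$$
has probability at least $\frac12$.

Fix $v\in\C$ of weight greater than $W$. By Lemma~\ref{lem:moment}, we have $h(X+v)<h(X)-2g$ except with probability $3e^{-a^2W/6}$. On $\mathcal E$ this inequality implies $h(X+v)<\xi$. Since $F$ is nondecreasing,
$$
\E\big[1_{\mathcal E}\min\{1,\pi(X+v)/\pi(X)\}\big]\le4e^{-a^2W/6}.
$$
By \eqref{eq:avg} and Lemma~\ref{lem:escape}, some center $x_0$ satisfying $\mathcal E$ has
$$
\Phi(B)\le8LN(W)e^{-a^2W/6}\le8Le^{-a^2W/12}.
$$
This is at most $L/\Lambda_K$ for $K=2c+1$. On $B$ we have $h\le bn+2g+2W<\delta n$. This proves the first claim.

For the second claim, let $\beta=\min\{\beta_p,\beta_0\}$ and $\delta=\frac12\tanh\beta$. The probability $\mu_\beta(h\ge\delta n)$ is at least $\frac34$ by Lemma~\ref{lem:moment}, and for fixed $\delta$ it is nondecreasing in the inverse temperature. So the posterior also gives this set mass at least $\frac34$. At time $\Tmix$ the chain lies in it with probability at least $\frac12$, from any start. The first claim gives $L\cdot\Tmix\ge\Lambda_K/2$, and increasing $K$ removes the factor $2$.
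\end{IEEEproof}

\section{Proofs of Theorems~\ref{thm:temp}--\ref{thm:upper}}

\begin{IEEEproof}[{\bf Proof of Theorem~\ref{thm:temp}}]
Take $\beta_0$ from Lemma~\ref{lem:moment}. For statement 1), take $W\le n2^{-\sqrt m}$ from Lemma~\ref{lem:count} with $\varepsilon=\beta^2/12$. Put $\varphi=e^{\beta h}$ and $\alpha_s=\beta_s/\beta$. If $\wt(v)>W$, then
$$
\E\min\{1,e^{-2\beta\Delta_v(X_0)}\}\le\E\,e^{-\beta\Delta_v(X_0)}\le3e^{-\beta^2W/3}.
$$
By Lemma~\ref{lem:escape} and \eqref{eq:avg}, the process leaves the ball of radius $W$ around $X_0$ within $t$ steps with probability at most
$$
3tLN(W)^2e^{-\beta^2W/3}\le3tLe^{-\beta^2W/6}.
$$

For statement 2), put $b=\frac14\min\{\delta,\tanh\beta_0\}$, $\eta=b/12$, and $A=\{h<bn\}$. Let $\Phi_i$ denote the bottleneck ratio for the update of replica $i$. Lemma~\ref{lem:flat} gives
\begin{equation}\label{eq:hot}
\Phi_i(A)\le24Le^{-b^2n/7}\quad\text{if }\beta_i\le3\eta .
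\end{equation}
Let $\tanh\gamma=3b$ and $X\sim\mu_\gamma$, and take $W$ from Lemma~\ref{lem:count} with $\varepsilon=\eta\gamma/6$. If $\beta_i\ge\eta$ and $\wt(v)>W$, then Lemma~\ref{lem:moment} gives
\begin{align*}
\E\min\{1,e^{-2\beta_i\Delta_v(X)}\}&\le e^{-\eta\gamma W/3}+3e^{-\gamma^2W/6}\\
&\le4e^{-\eta\gamma W/3}.
\end{align*}
Sum \eqref{eq:avg} over these $i$, with the event $|h(X)-3bn|\le bn/2$, which has probability at least $\frac12$. We obtain a ball $B\subseteq\{2bn\le h<4bn\}$ with
\begin{equation}\label{eq:cold}
\Phi_i(B)\le8JLe^{-\eta\gamma W/6}\quad\text{if }\beta_i\ge\eta .
\end{equation}

Let $\ell$ be the number of $i$ with $\beta_i\ge2\eta$. Let $\mathcal S$ be the set of states with exactly $\ell$ replicas in $B$ and all others in $A$. Permutations preserve $\mathcal S$. Call $(i,i')$ \emph{inverted} if replica $i$ is in $B$, replica $i'$ is in $A$, and $\beta_{i'}-\beta_i\ge\eta$. Exchanging these two replicas is an injection into $\mathcal S$ that multiplies the stationary probability by at least $e^{\eta bn}$. Under $\Pi(\cdot\mid\mathcal S)$, an inverted pair therefore exists with probability at most $J^2e^{-\eta bn}$.

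By the choice of $\ell$, a replica with $\beta_i<2\eta$ lies in $B$ if and only if some replica with $\beta_{i'}\ge2\eta$ lies in $A$. So if no pair is inverted, every replica in $B$ has $\beta_i\ge\eta$ and every replica in $A$ has $\beta_i\le3\eta$. Given which replicas lie in $B$, replica $i$ has law $\mu_{\beta_i}(\cdot\mid B)$ or $\mu_{\beta_i}(\cdot\mid A)$. Thus \eqref{eq:hot} and \eqref{eq:cold} give
$$
\Phi(\mathcal S)\le J^2e^{-\eta bn}+24Le^{-b^2n/7}+8JLe^{-\eta\gamma W/6}.
$$
All replicas have $h<\delta n$ on $\mathcal S$, so Theorem~\ref{thm:bottle} completes the proof.
\end{IEEEproof}

Lemma~\ref{lem:moment} is not available for a general linear code. Instead, we center the ball at the transmitted codeword plus a random codeword with a small bias toward zero. The required estimate is a Griffiths-type correlation inequality, which we prove directly.

\begin{IEEEproof}[{\bf Proof of Theorem~\ref{thm:all}}]
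Put $\tau=2^{R/2}-1$, $\rho=\tau(1-2p)$, and $\kappa=\min\{\rho^2/8,(R\ln2)/4\}$. For $\tau_1,\dots,\tau_n\in[0,1]$, let
\begin{align*}
Z(\tau_1,\dots,\tau_n)&=2^{-k}\sum_{c\in\C}\prod_i\big(1+\tau_i(-1)^{c_i}\big)\\
&=\sum_{u\in\C^\perp}\prod_{i\in u}\tau_i .
\end{align*}
The second expression shows that $Z\ge1$ and that $Z$ is nondecreasing in each variable. Draw $c\in\C$ with probability proportional to $\prod_i(1+\tau(-1)^{c_i})$, independently of the channel noise $z$. Each value of $c$ has probability at most
\begin{equation}\label{eq:spread}
(1+\tau)^n2^{-k}\le2^{-Rn/2}\le e^{-2\kappa W}.
\end{equation}

Suppose that $x^*$ is sent and $x_0=x^*+c$. Then $\sigma_i(x_0)=(-1)^{c_i+z_i}$. Put $a=\rho(1-2p)$, so that $0\le a\le\tau$ and $a\tau=\rho^2$. For $s=\pm1$,
$$
(1-as)(1+\tau s)=(1-\rho^2)(1+\tau's),
$$
where $\tau'=(\tau-a)/(1-a\tau)\in[0,\tau]$. Averaging over $z$, and then using the monotonicity of $Z$, gives
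\begin{align*}
\E\prod_{i\in v}\big(1-\rho\sigma_i(x_0)\big)&=\E\prod_{i\in v}\big(1-a(-1)^{c_i}\big)\\
&\le(1-\rho^2)^{\wt(v)}.
\end{align*}
Let $\tanh\lambda=\rho$. Then $\lambda\le\beta_p$, and $1-\rho s=\sqrt{1-\rho^2}\,e^{-\lambda s}$ for $s=\pm1$. Hence, for $\wt(v)>W$,
\begin{align*}
\E\min\{1,e^{-2\beta_p\Delta_v(x_0)}\}&\le\E\,e^{-\lambda\Delta_v(x_0)}\\
&\le(1-\rho^2)^{W/2}\le e^{-4\kappa W}.
\end{align*}
The function $\nu(w)=\max_{x,y}P_y(x\to x+w)$ does not depend on $c$ or $z$. With $\pi$ the posterior, the averaging in \eqref{eq:avg} therefore gives
\begin{equation}\label{eq:gam}
\E\,\Gamma(x_0;\pi,\nu)\le\bar Le^{-3\kappa W}.
\end{equation}

For statement 1), fix $x^*$. For every $y$, the masses $\pi(B)$ of the balls around all codewords sum to $N(W)$. So \eqref{eq:spread} gives $\E\,\pi(B)\le e^{-\kappa W}$. By Markov's inequality, \eqref{eq:gam}, and Lemma~\ref{lem:escape}, with probability at least $1-3e^{-\kappa W}$ we have both $\pi(B)\le\frac12$ and $\Phi(B)\le\bar Le^{-\kappa W}$. Theorem~\ref{thm:bottle} then gives the bound on $\Tmix$, a quantity that does not depend on $c$.

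For statement 2), fix $x_0$ and send $x^*=x_0+c$. By \eqref{eq:spread}, $x^*\in B$ with probability at most $e^{-\kappa W}$. By Lemma~\ref{lem:escape} with all $\alpha_s=1$ and by \eqref{eq:gam}, the chain leaves $B$ within $t$ steps with probability at most $t\bar Le^{-2\kappa W}$. The claimed bound holds on average over $c$, and hence for some $c$.
\end{IEEEproof}

\begin{IEEEproof}[{\bf Proof of Corollary~\ref{cor}}]
We have $N(d-1)=1$. The MAP decoder errs whenever the noise covers a fixed minimum-weight codeword, so $P_e\ge p^d$. This proves statement 1).

For polar codes at a fixed rate below capacity, $\log_2(1/P_e)\ge2^{m/2-O(\sqrt m)}$ \cite{HMTU}. Hence $d\ge2^{m/2-O(\sqrt m)}$. Up to the order of coordinates, a polar code is spanned by evaluation vectors of monomials, and a monomial of degree $i$ has weight $2^{m-i}$. The code is thus contained in $\RM(\lfloor m/2+c'\sqrt m\rfloor,m)$ for some constant $c'$. Apply Lemma~\ref{lem:count} to this RM sequence with $\varepsilon=\kappa$.
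\end{IEEEproof}

\begin{IEEEproof}[{\bf Proof of Theorem~\ref{thm:upper}}]
Let $j=\lfloor\sqrt m\rfloor$ and $n'=n2^{-j}$. The values of the first $j$ variables split the coordinates into $2^j$ blocks of size $n'$. Let $\C'\subseteq\C$ be the direct sum of copies of $\RM(r-j,m-j)$ on these blocks. Each copy has minimum distance $d$. Choose a basis of weight-$d$ words in each copy, and extend their union to a basis $g_1,\dots,g_k$ of $\C$ consisting of weight-$d$ words. These are the rows of the generator matrix.

By \eqref{eq:rate}, Lemma~\ref{lem:moment} applies to the sequence $\RM(r-j,m-j)$. Choose $p_0$ so that $\beta_{p_0}$ is the constant it provides. Let $X$ have the posterior law, and for $f:\C\to\mathbb R$ put
$$
\mathcal D(f)=\sum_{i=1}^k\E\big(f(X)-f(X+g_i)\big)^2 .
$$
We show that $\operatorname{Var}f(X)\le e^{O(n')}\mathcal D(f)$. We use the following consequence of the Poincar\'e inequality for the uniform cube. If all probabilities of a distribution on a cube are within a factor $M$ of each other, then the variance of a function is at most $M$ times the sum of its mean squared differences along the coordinate directions.

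Let $\bar f(x)$ be the conditional mean of $f$ on the coset $x+\C'$. Within a coset the blocks are independent, and the probabilities in each block are within a factor $e^{2\beta_pn'}$ of each other. Tensorization of the variance gives
\begin{equation}\label{eq:within}
\E\big(f(X)-\bar f(X)\big)^2\le e^{O(n')}\mathcal D(f).
\end{equation}
The mass of a coset is proportional to a product of $2^j$ sums, one per block. By statement 1) of Lemma~\ref{lem:moment}, each sum varies by a factor of at most $3$ as the coset varies. All coset masses are therefore within a factor $3^{2^j}=e^{O(n')}$ of each other. The quotient $\C/\C'$ is a cube whose directions are the $g_i\notin\C'$, so
\begin{equation}\label{eq:between}
\operatorname{Var}\bar f(X)\le e^{O(n')}\mathcal D(\bar f).
\end{equation}
Adding $g_i$ changes the posterior by a factor of at most $e^{2\beta_pd}$. Writing $\bar f=f+(\bar f-f)$ and applying the Cauchy--Schwarz inequality gives
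$$
\mathcal D(\bar f)\le3\mathcal D(f)+3k(1+e^{2\beta_pd})\,\E\big(f(X)-\bar f(X)\big)^2 .
$$
Since $d\le n'$, this bound, \eqref{eq:within}, and \eqref{eq:between} yield $\operatorname{Var}f(X)\le e^{O(n')}\mathcal D(f)$.

There are at most $2^{m(m+1)}$ minimum-weight codewords. So both chains in the theorem make each move $g_i$, from every state, with probability at least $e^{-O(d+m^2)}$. Their spectral gaps are therefore at least $e^{-O(n')}$. Both chains have nonnegative eigenvalues, and the least posterior probability $\pi_{\min}$ is at least $e^{-O(n)}$. The bound $\Tmix\le\lceil\mathrm{gap}^{-1}\ln(4/\pi_{\min})\rceil$ \cite[Section~12.2]{LP} completes the proof.
\end{IEEEproof}

\section{Conclusion}

For constant-rate RM codes, reversible decoders of moderate breadth need nearly exponential time to mix on every received sequence, whatever their moves. For any linear code of constant rate, with typical noise and moves chosen independently of the received sequence, a large minimum distance already forces slow mixing.

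Three cases remain open. We do not bound the time to find the transmitted codeword from a uniformly random start, which includes annealing that begins at $\beta=0$ and immediately falls out of equilibrium. We do not treat general nonreversible chains or chains that leave the code. Finally, the bounds say nothing about chains of very large breadth, such as those that solve a new linear system at each step. Such steps are known to overcome shattering at high temperature in other models \cite{ZSSJ}, which makes them natural candidates for further study.

\end{document}
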